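\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{defnt}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathbf{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Dichotomy for Finite State $\rho/\mu$ Approximations\\ of Switched Linear Plants with Invertible Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete-time plants that switch among finitely many invertible linear modes and are observed through a finite-valued sensor. In every dimension $n$, we determine the families of modes for which finite state approximations attain arbitrarily small error gain for every semialgebraic sensor. Here the gain is the worst-case frequency of wrong output predictions. The criterion is that the products of the modes have only finitely many slow spectral subspaces. When it holds, Tarraf's input-output construction, with suitable output maps, has gains tending to zero. When it fails, some half-space sensor keeps the gain of all causal observers, whatever their memory, above a positive constant. The criterion is decidable for algebraic data, and it fails on an open dense set when there are at least two modes and $n\ge2$. When it holds, and the modes and a polyhedral conic sensor have algebraic coefficients, input-output windows of length $i$ give gain $O(i^{-1/n})$. For $n\ge3$, this exponent cannot be raised beyond $1/(n-1)$.
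\end{abstract}

\section{Introduction}

\subsection{Motivation}

A $\rho/\mu$ approximation \cite{Tarraf12} replaces a plant over finite alphabets by a deterministic finite state machine in feedback with an error system. A controller designed for the machine is certified for the plant by a small gain argument, so the usefulness of the model depends on the gain of its error. In \cite{Tarraf13}, Tarraf constructs such machines from the last $i$ input-output pairs of the plant, and gives conditions under which their gains are finite and non-increasing in $i$.

These results do not say for which plants the gains tend to zero. A footnote in \cite{Tarraf13} questions whether arbitrarily close finite state approximations always exist, and the first direction proposed there for future work is to find the limits of approximation for particular classes of plants. The question matters to a designer whose synthesis has failed at some $i$, and who must decide whether more memory can remove the error.

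Individual plants that resist approximation are easy to produce from chaotic maps, so what is needed is a criterion. We give one for switched linear plants. In dimension two, and with binary sensors, these are among the plants for which the framework was first developed \cite{TMD11}.

\subsection{Overview of the Contribution}

Consider $x(t+1)=A_{u(t)}x(t)$, $y(t)=g(x(t))$, with finitely many invertible modes $A_u$ and unknown initial state in $\R^n$. Measure the error gain by the worst-case frequency of wrong predictions of $y$. A \emph{slow subspace} of a matrix is the spectral subspace of its eigenvalues of modulus below some threshold. Our main result, Theorem \ref{Thm:Main}, is the following dichotomy.
\begin{enumerate}
\item If the products of the modes have finitely many slow subspaces in total, then for every semialgebraic sensor the machines of \cite{Tarraf13}, with suitable output maps, have gains tending to zero.
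\item Otherwise, there is a binary sensor, reporting on which side of a hyperplane through the origin the state lies, for which the gains of all causal observers are bounded below by a positive constant.
\end{enumerate}

We also describe the families of the first kind. Up to changes of coordinates scheduled by a finite automaton, they are cascades of conformal blocks in which a slower block never drives a faster one. It follows that the criterion is decidable for algebraic data. For $n\ge2$ and at least two modes, the second alternative holds on an open set of full measure (Theorem \ref{Thm:Decide}). Stability has no bearing on the outcome, since the criterion is unchanged when the modes are rescaled.

The dichotomy classifies families of modes, and does not settle every individual pair of a family and a sensor. For families whose products include a dense set of rotations, up to scale, we show that the second alternative applies to every half-space sensor (Theorem \ref{Thm:Every}).

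Finally, in the first alternative, we bound the gain of the $i^{th}$ machine by $O(i^{-1/n})$ when the sensor is polyhedral conic and the data are algebraic (Theorem \ref{Thm:Upper}). For each $n\ge3$ we give a rational example whose gain is at least of order $i^{-1/(n-1)}/\log i$ (Theorem \ref{Thm:Lower}).

\subsection{Related Work}

One line of research concerns the gain itself. Tarraf, Megretski and Dahleh \cite{TMD11} compute upper bounds on it for switched homogeneous second order plants with binary sensors. Fan and Tarraf \cite{FT16} study the infimum of a closely related gain over all observers, and call a plant asymptotically output observable when it vanishes. They give necessary conditions and sufficient conditions for their notions of output observability in the case of quantized time-invariant linear plants. We know of no earlier necessary and sufficient condition for switched linear plants, even in dimension two.

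A second line uses other notions of abstraction. The $l$-complete approximations of Moor and Raisch \cite{MR99} are also built from finite input-output strings, but rest on inclusion of behaviors. Girard, Pola and Tabuada \cite{GPT10} show that incrementally stable switched systems, under Lyapunov hypotheses, have approximately bisimilar symbolic models. There the state need only be matched within a tolerance. Here a discontinuous function of the state must be predicted, and contraction does not suffice.

The closest mathematical work is on the entropy of piecewise affine maps. Buzzi \cite{Buzzi01} proved that piecewise isometries on polytopes have zero entropy. Kruglikov and Rypdal \cite{KR06} extended this to non-expanding conformal maps, and bounded the contribution of the discontinuities by rates of angular expansion. They also gave contracting examples with exponentially many itineraries. Our induction on codimension in Proposition \ref{Prop:Recursion} adapts the induction in these papers, which uses a device of Tsujii. Our families may expand angles exponentially, so those bounds do not give our result.

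We borrow several other ideas. Proximal matrices and ping-pong go back to Tits \cite{Tits72}. Proposition \ref{Prop:Conformal} rests on a known fact about irreducible semigroups of constant spectral radius \cite{OR97,PV17}, whose short proof we include. Prediction by halving is standard in online learning \cite{Littlestone88}, and our covers are sequential covers in the sense of \cite{RST15}.

\subsection{Organization and Notation}

Section \ref{Sec:Prelim} recalls the construction of \cite{Tarraf13} and gives two elementary tests for its gain. Section \ref{Sec:Setup} states the problem. Section \ref{Sec:Structure} derives the structure of families with finitely many slow subspaces, and Section \ref{Sec:Construction} uses it to construct predictions. Section \ref{Sec:Obstruction} treats all other families. We assemble the characterization in Section \ref{Sec:Main}, study rates in Section \ref{Sec:Rates}, and conclude in Section \ref{Sec:Conclusions}.

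$\Zp$ is the set of non-negative integers, norms are Euclidean, and $\sgn$ takes values in $\{-1,0,1\}$. A word is a finite, possibly empty, sequence of inputs, and $|w|$ is its length. We write $\wedge^k$ for the $k^{th}$ exterior power. The letter $C$ denotes a positive constant that may depend on the plant and may change from line to line.

\section{Preliminaries}
\label{Sec:Prelim}

In this section a plant is any system $x(t+1)=f(x(t),u(t))$, $y(t)=g(x(t))$, with finite input and output alphabets $\U$ and $\Y$. A pair of signals $(\mathbf u,\mathbf y)$ is feasible if it arises from some initial state in $\R^n$.

\subsection{Observers and Error Gains}

An \emph{observer} is any rule that produces a prediction $\tilde y(t)\in\Y$ from $u(0),\dots,u(t)$ and $y(0),\dots,y(t-1)$. It \emph{errs} at time $t$ if $\tilde y(t)\neq y(t)$.

\begin{defnt}
The gain of an observer is
\[
\sup_{(\mathbf u,\mathbf y)\ \mathrm{feasible}}\ \limsup_{T\to\infty}\ \frac1T\,\big|\{t<T:\tilde y(t)\ne y(t)\}\big|.
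\]
The infimum of the gains of all observers is denoted by $\gamma^*$.
\end{defnt}

This is the $\rho_\Delta/\mu_\Delta$ gain of the error system in \cite{Tarraf13} when $\rho_\Delta\equiv1$ and $\mu_\Delta$ charges one unit per error. Any other strictly positive $\rho_\Delta$ and positive definite $\mu_\Delta$ change it by at most constant factors, so our theorems hold for those weights as well.

The machine $M_i$ of \cite{Tarraf13} is an observer whose state at time $t$ lists the $\min\{i,t\}$ most recent past input-output pairs. Its output map assigns to each list an output that can follow that list in some feasible signal. The choice among such outputs is left free in \cite{Tarraf13}. We write $\gamma_i$ for the gain of $M_i$ under the best choice.

Replacing an impossible prediction by a possible one creates no new error. Hence $\gamma_i$ is at most the gain of any observer that uses only the state of $M_i$. In particular,
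\[
\gamma^*\le\gamma_{i+1}\le\gamma_i .
\]
The remaining properties of a $\rho/\mu$ approximation established in \cite{Tarraf13} do not depend on this choice of output map. The performance output plays no role below.

\subsection{Two Tests for the Gain}

\begin{defnt}
A $T$-cover of a plant is a set of maps from words to $\Y$ with the following property: for every feasible pair, some member sends $u(0)\cdots u(t-1)$ to $y(t)$ for all $t<T$. The least size of a $T$-cover is denoted by $N(T)$.
\end{defnt}

\begin{lemma}
\label{Lem:Window}
For every plant and every $i\ge1$, we have $\gamma_i\le 2\log_2N(i)/i$.
\end{lemma}

\begin{proof}
Fix an $i$-cover of size $N(i)$. Consider the rule that runs for $i$ steps and predicts by plurality vote among the members that have so far been correct. Each error eliminates at least half of them, and one is never eliminated. The rule thus errs at most $\log_2N(i)$ times. It may be started at any time, since every state is an admissible initial state.

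Start a copy of this rule at every time. At time $t\ge i$, predict by plurality vote among the $i$ copies that are running. This uses only the state of $M_i$. When the vote is wrong, at least $i/2$ copies err. The copies make at most $T\log_2N(i)$ errors before time $T$, so the vote errs at most $i+2T\log_2N(i)/i$ times.
\end{proof}

The second test applies when the output reveals something about inputs that have not yet been applied.

\begin{lemma}
\label{Lem:Count}
Consider a plant, a set $\mathcal J$ with $r\ge2$ elements, a map $J:\Y\to\mathcal J$ and an integer $L\ge1$. Suppose that each $\mathbf j\in\mathcal J^{\Zp}$ is assigned a feasible pair and times $t_k<L(k+1)$, $k\in\Zp$, such that
\begin{enumerate}[(i)]
\item $t_k$ and $u(0),\dots,u(t_k)$ depend only on $j_0,\dots,j_{k-1}$;
\item $j_k\ne J(y(t_k))$.
\end{enumerate}
Then $\gamma^*>0$.
\end{lemma}

\begin{proof}
Choose $\epsilon\in(0,1)$ so small that $\theta=(e|\Y|/\epsilon)^{\epsilon L}(r-1)/r<1$, and fix an observer. The \emph{record} of a run lists the times before $LK$ at which the observer errs, together with the true outputs at those times. There are at most $(e|\Y|/\epsilon)^{\epsilon LK}$ records with at most $\epsilon LK$ entries.

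Given the record and $j_0,\dots,j_{k-1}$, where $k<K$, condition (i) lets us simulate the observer and recover $y(0),\dots,y(t_k)$. Condition (ii) then excludes one value of $j_k$. Each record is therefore compatible with at most $(r-1)^K$ prefixes $j_0\cdots j_{K-1}$.

Draw the $j_k$ independently and uniformly. The probability that the prefix of length $K$ is compatible with some record of at most $\epsilon LK$ entries is at most $\theta^K$. By the Borel--Cantelli lemma, there is a $\mathbf j$ on whose run the observer errs more than $\epsilon LK$ times before time $LK$, for all large $K$. Hence $\gamma^*\ge\epsilon$.
\end{proof}

\section{Problem Setup}
\label{Sec:Setup}

From now on, a \emph{family} $\A=(A_u)_{u\in\U}$ consists of $m=|\U|$ invertible real $n\times n$ matrices, and the plant is
\begin{equation}
\label{Eq:Plant}
x(t+1)=A_{u(t)}x(t),\qquad y(t)=g(x(t)).
\end{equation}
Invertibility is automatic when the modes come from sampling continuous-time linear dynamics.

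The sensor $g$ is \emph{semialgebraic} if it is a function of the signs of finitely many polynomials, and \emph{conic} if these polynomials are linear forms. For $c\ne0$, the \emph{half-space sensor} $g_c$ equals $1$ when $c^\top x\ge0$ and $-1$ otherwise.

For a word $w=u_0\cdots u_{t-1}$, let $A_w=A_{u_{t-1}}\cdots A_{u_0}$. Let $S$ be the set of all these \emph{products}, including the identity.

\begin{defnt}
For a matrix $M$ and $\tau>0$, the slow subspace $E_\tau(M)$ is the real spectral subspace of the eigenvalues of modulus less than $\tau$. We write
\[
\E=\{E_\tau(M):M\in S,\ \tau>0\}.
\]
\end{defnt}

Equivalently, $x\in E_\tau(M)$ when $\tau^{-k}M^kx\to0$, and the convergence is then exponential. We seek to decide, from $\A$ alone, whether $\gamma_i\to0$ for all semialgebraic sensors, and to estimate the rate when it does.

\section{A Cascade Structure}
\label{Sec:Structure}

\subsection{Cascade Forms and Normal Bases}

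\begin{defnt}
\label{Def:Cascade}
A cascade form of $\A$ consists of a finite non-empty set $\Pi$ with transitions $p\mapsto u\cdot p$, invertible matrices $B_p$ for $p\in\Pi$, a partition of the coordinates into blocks, a partial order $\trianglelefteq$ on the blocks, and rates $\lambda_a(p,u)>0$. The matrices $H(p,u)=B_{u\cdot p}^{-1}A_uB_p$ are required to satisfy:
\begin{enumerate}[(i)]
\item each diagonal block $H_{aa}(p,u)$ is $\lambda_a(p,u)$ times an orthogonal matrix;
\item $H_{ab}(p,u)=0$ unless $a\trianglelefteq b$;
\item if $a\trianglelefteq b$, the product of the $\lambda_a$ along any simple cycle of transitions is at most the product of the $\lambda_b$.
\end{enumerate}
\end{defnt}

When $|\Pi|=1$, the modes are simultaneously block triangular with conformal diagonal blocks, and block $b$ may drive block $a$ only if its rate is at least that of $a$ in every mode.

The next notion is a version of Lyapunov's normal bases that is uniform over all inputs.

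\begin{defnt}
\label{Def:Normal}
A basis is normal for $\A$ if there are constants $C$ and $\kappa$ such that, in this basis, every product factors as $A_w=R_wD_w$ with $D_w$ diagonal and $\|R_w\|,\|R_w^{-1}\|\le C(|w|+1)^\kappa$.
\end{defnt}

\begin{lemma}
\label{Lem:Normal}
A family with a cascade form has a normal basis. A family with a normal basis has $|\E|\le2^n$.
\end{lemma}

\begin{proof}
Every path of transitions can be reduced to one with fewer than $|\Pi|$ edges by deleting simple cycles. Writing $\lambda_a(\pi)$ for the product of the rates along a path $\pi$, we get
\begin{equation}
\label{Eq:Paths}
\lambda_a(\pi)\le C\lambda_b(\pi)\qquad\text{whenever } a\trianglelefteq b .
\end{equation}
Fix $p_0\in\Pi$. A word $w$ of length $t$ determines a path $\pi$ from $p_0$ to some $p_t$, and $A_w=B_{p_t}HB_{p_0}^{-1}$, where $H$ is the product of the $H(p,u)$ along $\pi$.

The block $H_{ab}$ is a sum of products indexed by chains $b=a_0\trianglerighteq a_1\trianglerighteq\dots\trianglerighteq a_t=a$. A chain changes value at most $n-1$ times, so there are at most $C(t+1)^{n-1}$ chains. Applying (\ref{Eq:Paths}) on each interval where the chain is constant shows that each term has norm at most $C\lambda_b(\pi)$.

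Let $D_w$ equal $\lambda_b(\pi)I$ on block $b$. Then $\|HD_w^{-1}\|\le C(t+1)^{n-1}$. Since $H$ is block triangular after reordering the blocks, $|\det HD_w^{-1}|=1$, so the inverse of $HD_w^{-1}$ is also polynomially bounded. The columns of $B_{p_0}$ thus form a normal basis, with $R_w=B_{p_0}^{-1}B_{p_t}HD_w^{-1}$.

For the second statement, work in a normal basis $e_1,\dots,e_n$. For every $x$ and $w$,
\[
|x_j|\,\|A_we_j\|\le\|R_w\|\,\|D_wx\|\le\|R_w\|\,\|R_w^{-1}\|\,\|A_wx\|.
\]
Apply this to the powers of a product $M$. If $x\in E_\tau(M)$ and $x_j\ne0$, it follows that $e_j\in E_\tau(M)$. Every member of $\E$ is therefore a coordinate subspace.
\end{proof}

\subsection{Existence of a Cascade Form}
\label{SSec:Existence}

A matrix is \emph{proximal} if it has exactly one eigenvalue of maximal modulus, counted with multiplicity. For $0<k<n$, write $\hat M=\wedge^k(M^{-1})$. We use two standard facts.

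\begin{enumerate}[(F1)]
\item $M$ has a $k$-dimensional slow subspace $E$ if and only if $\hat M$ is proximal. The dominant eigenline of $\hat M$ is then $\wedge^kE=\R\beta$. Suitable scalar multiples of $\hat M^N$ converge to a rank one map $\beta\xi$, where $\xi$ is a linear form with $\xi(\beta)=1$.
\item If matrices converge to a rank one map $\beta\xi$ with $\xi(\beta)\ne0$, they are eventually proximal, and their dominant eigenlines converge to $\R\beta$.
\end{enumerate}

The first holds because the eigenvalues of $\hat M$ are the $k$-fold products of those of $M^{-1}$. The second is the continuity of a simple eigenvalue and its eigenline.

\begin{prop}
\label{Prop:Permute}
If $\E$ is finite, every mode permutes $\E$.
\end{prop}

\begin{proof}
Let $A$ be a mode, and let $E$ be a slow subspace of $G\in S$ of dimension $0<k<n$, with $\beta,\xi$ as in (F1). By the Cayley--Hamilton theorem, the identity is a linear combination of positive powers of $\hat A$. Hence $\xi(\hat A^{j+1}\beta)\ne0$ for some $j\ge0$.

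Let $G_N=A^jG^NA\in S$. Multiples of $\hat G_N=\hat A\hat G^N\hat A^j$ converge to $(\hat A\beta)(\xi\hat A^j)$. By (F1) and (F2), the $G_N$ eventually have slow subspaces converging to $A^{-1}E$. As $\E$ is finite, $A^{-1}E\in\E$. Thus $A^{-1}$ maps $\E$ injectively into itself.
\end{proof}

Assume for the rest of this section that $\E$ is finite. Let $S_0$ be the semigroup of products that fix every member of $\E$, and let $\Gamma$ be the group it generates. We regard $V=\R^n$ as a $\Gamma$-module. Each composition factor $Z$ has a \emph{character}
\[
\chi_Z(h)=|\det (h|_Z)|^{1/\dim Z},\qquad h\in\Gamma .
\]

\begin{prop}
\label{Prop:Conformal}
Each composition factor $Z$ has an inner product for which every $h\in\Gamma$ acts as $\chi_Z(h)$ times an orthogonal map.
\end{prop}

\begin{proof}
Write $Z=V'/V''$ and let $M\in S_0$. The slow subspaces of $M|_Z$ are the images of the subspaces $E_\tau(M)\cap V'$. They are $\Gamma$-invariant, hence equal to $0$ or $Z$. All eigenvalues of $M|_Z$ therefore have modulus $\chi_Z(M)$, and the semigroup $\Sigma=\{M|_Z/\chi_Z(M):M\in S_0\}$ has bounded traces.

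The linear span $\mathcal A$ of $\Sigma$ is a unital algebra containing the inverses of the members of $\Sigma$. It acts irreducibly on $Z$, so it is simple by Wedderburn's theorem. The set of $X\in\mathcal A$ with $\tr(XY)=0$ for all $Y\in\mathcal A$ is a two-sided ideal not containing $I$, and is thus zero. If $\Sigma$ were unbounded, a limit of matrices $X_N/\|X_N\|$, with $X_N\in\Sigma$ and $\|X_N\|\to\infty$, would be a non-zero element of this ideal.

So $\Sigma$ is bounded. Its determinants are $\pm1$, so its closure is a compact semigroup of invertible matrices, and hence a compact group. This group contains $h|_Z/\chi_Z(h)$ for all $h\in\Gamma$, and it preserves an inner product.
\end{proof}

Let $\mathcal X$ be the set of characters of the composition factors. Write $\psi\preceq\chi$ if $\psi(M)\le\chi(M)$ for all $M\in S_0$. This is a partial order because $S_0$ generates $\Gamma$.

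\begin{prop}
\label{Prop:Basis}
There is a basis of $V$, divided into blocks $a$ with characters $\chi_a\in\mathcal X$, and a partial order $\trianglelefteq$ on the blocks, with the following properties. For every $h\in\Gamma$, the block $h_{aa}$ is $\chi_a(h)$ times an orthogonal matrix, and $h_{ab}=0$ unless $a\trianglelefteq b$. Moreover, $a\trianglelefteq b$ implies $\chi_a\preceq\chi_b$.
\end{prop}

\begin{proof}
Say that an invariant subspace $W$ \emph{carries} a set $\mathcal X'\subseteq\mathcal X$ if the composition factors of $W$ have characters in $\mathcal X'$ and those of $V/W$ have characters outside $\mathcal X'$.

Suppose that $W_1$ and $W_2$ carry $\mathcal X_1$ and $\mathcal X_2$. Then $W_1\cap W_2$ carries $\mathcal X_1\cap\mathcal X_2$, because $V/(W_1\cap W_2)$ embeds in $V/W_1\oplus V/W_2$. Likewise $W_1+W_2$ carries $\mathcal X_1\cup\mathcal X_2$, because it is a quotient of $W_1\oplus W_2$.

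For $M\in S_0$, the subspace $E_\tau(M)$ carries $\{\psi:\psi(M)<\tau\}$. Define
\[
V_\chi=\bigcap\{E_\tau(M):M\in S_0,\ \tau>\chi(M)\},\qquad V_\chi^-=\sum_{\psi\prec\chi}V_\psi\subseteq V_\chi .
\]
The intersection involves finitely many distinct subspaces. Hence $V_\chi$ carries $\{\psi:\psi\preceq\chi\}$, and $V_\chi^-$ carries $\{\psi:\psi\prec\chi\}$. The composition factors of $V_\chi/V_\chi^-$ are thus exactly those of $V$ with character $\chi$, with their multiplicities.

For each $\chi$, choose a composition series of $V_\chi/V_\chi^-$. In each factor take an orthonormal basis for the inner product of Proposition \ref{Prop:Conformal}, and lift it to $V_\chi$. This gives one block. By induction along $\preceq$, the blocks with characters $\preceq\chi$ span $V_\chi$. The sum of all the $V_\chi$ carries $\mathcal X$ and so equals $V$. We have chosen $n$ vectors in all, so they form a basis.

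Put $a\trianglelefteq b$ if $\chi_a\prec\chi_b$, or if $\chi_a=\chi_b$ and $a$ does not come after $b$ in the chosen increasing series. The stated properties follow from the invariance of the $V_\chi$ and of these series.
\end{proof}

\begin{lemma}
\label{Lem:Cascade}
If $\E$ is finite, then $\A$ has a cascade form with $|\Pi|\le|\E|!$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the set of permutations of $\E$ induced by products. It is a finite semigroup of permutations, hence a group. Choose $s_p\in S$ inducing $p$, and let $u\cdot p$ be the permutation induced by $A_us_p$. If $s\in S$ induces $(u\cdot p)^{-1}$, then
\[
h(p,u):=s_{u\cdot p}^{-1}A_us_p=(s\,s_{u\cdot p})^{-1}(sA_us_p)\in\Gamma ,
\]
since both products in parentheses lie in $S_0$. Let the columns of $B$ be the basis of Proposition \ref{Prop:Basis}. Set $B_p=s_pB$ and $\lambda_a(p,u)=\chi_a(h(p,u))$. Conditions (i) and (ii) of Definition \ref{Def:Cascade} hold.

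Along a cycle at $p$ with input word $w$, the $h(\cdot,\cdot)$ multiply to $h=s_p^{-1}A_ws_p$, and $A_w\in S_0$. Let $s\in S$ induce $p^{-1}$. Then $(ss_p)h^N=sA_w^Ns_p\in S_0$ for all $N\ge0$. For $a\trianglelefteq b$ this gives
\[
\chi_a(ss_p)\,\chi_a(h)^N\le\chi_b(ss_p)\,\chi_b(h)^N .
\]
Letting $N\to\infty$ yields $\chi_a(h)\le\chi_b(h)$, which is condition (iii).
\end{proof}

\section{Construction of Small Covers}
\label{Sec:Construction}

\subsection{Idea of the Construction}

In a normal basis, a product acts as a diagonal matrix up to a polynomial distortion. A diagonal matrix may expand angles exponentially, but it preserves the relative error of each coordinate. Rounding the initial state in floating point, with $O(\log T)$ bits, therefore determines the direction of the state to any fixed accuracy for $T$ steps, whatever the input.

This does not determine the output when the state is close to a sensor boundary. However, over a short block of time, the boundaries that are very close to the state all contain a common line. The signs left in doubt depend only on the state modulo that line, and we can repeat the argument in a space of lower dimension.

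\subsection{Details of the Construction}

In the next two propositions, $\A$ has a normal basis, which we take to be the standard one.

\begin{prop}
\label{Prop:Track}
There is a constant $C$ with the following property. For every proper subspace $W$, every $T\ge1$ and every $\delta\in(0,1)$, the unit sphere of $W^\perp$ can be partitioned into at most $(2T/\delta)^C$ cells so that any $x,z$ in the same cell satisfy
\[
\dist\big(A_w(x-z),A_wW\big)\le\delta\,\dist\big(A_wz,A_wW\big)\qquad\text{for all }|w|\le T .
\]
\end{prop}

\begin{proof}
First let $W=0$. For $|w|\le T$ we have $\|R_w\|\|R_w^{-1}\|\le K$, with $K\ge 1$ polynomial in $T$, and $\|A_w\|\|A_w^{-1}\|\le b^T$ for a constant $b\ge1$. Put $\theta=\delta/(2K)$ and $\zeta=\delta/(2\sqrt n\,b^T)$.

Divide $[-1,1]$ into $[-\zeta/2,\zeta/2]$ and intervals on which the absolute value varies by a factor of at most $1+\theta$. This takes at most $C\theta^{-1}\log(2/\zeta)$ intervals. Products of such intervals cut the sphere into at most $(2T/\delta)^C$ cells.

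If $x$ and $z$ share a cell, then $x-z=\eta+\eta'$ with $|\eta_j|\le\theta|z_j|$ and $|\eta'_j|\le\zeta$ for all $j$. Since $D_w$ is diagonal,
\[
\|A_w\eta\|\le\theta\|R_w\|\|D_wz\|\le\theta K\|A_wz\|,\qquad
\|A_w\eta'\|\le\sqrt n\,\zeta\,b^T\|A_wz\| .
\]
Adding these proves the claim for $W=0$.

Now let $\dim W=k$, and let $\beta$ be a unit vector spanning $\wedge^kW$. The standard basis is normal for the family $(\wedge^{k+1}A_u)$, because exterior powers respect products and take diagonal matrices to diagonal matrices. The map $x\mapsto\beta\wedge x$ is an isometry on $W^\perp$, and
\[
\|(\wedge^{k+1}A_w)(\beta\wedge x)\|=\|(\wedge^kA_w)\beta\|\,\dist(A_wx,A_wW).
\]
It suffices to pull back the partition that the first case gives for this family. Its constant does not depend on $W$.
\end{proof}

Fix a finite non-empty set $F$ of non-zero vectors. A \emph{query} is a pair $(w,c)$ with $w$ a word and $c\in F$. Its \emph{answer} at $x$ is $\sgn(c^\top A_wx)$. It is a \emph{$W$-query} if $c^\top A_w$ vanishes on the subspace $W$. An \emph{expert} is a map from queries to $\{-1,0,1\}$.

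A set of experts is a \emph{$(W,T)$-cover} if, for every $x$ and every word $w$ of length $T$, some member gives the answer at $x$ to every $W$-query whose word is a proper prefix of $w$. Let $N_d(T)$ be the least number such that every $W$ of codimension at most $d$ has a $(W,T)$-cover with at most that many members. This number is finite, since only finitely many queries matter. Clearly $N_0(T)=1$ and $N_1(T)\le3$.

For $L\ge1$, let $\Phi_L$ be the finite set of unit vectors $A_w^\top c/\|A_w^\top c\|$ with $|w|<L$ and $c\in F$. Let $\sigma_L>0$ be the least singular value of any matrix whose columns are linearly independent members of $\Phi_L$. Put $\delta_L=\sigma_L/(2\sqrt n)$.

\begin{prop}
\label{Prop:Recursion}
For $1\le d\le n$ and all $T,L\ge1$,
\begin{equation}
\label{Eq:Recursion}
N_d(T)\le1+(2T/\delta_L)^C\,N_{d-1}(L)^{\lceil T/L\rceil},
\end{equation}
where $C$ does not depend on $T$ or $L$.
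\end{prop}

\begin{proof}
Let $W$ have codimension at most $d$. The expert that always answers $0$ handles every $x\in W$. For other $x$, the answers to $W$-queries are unchanged if $x$ is projected on $W^\perp$ and normalized. So let $x$ be a unit vector in $W^\perp$. Fix one representative in each cell of Proposition \ref{Prop:Track}, applied with $\delta=\delta_L$, and let $z$ be the representative of the cell of $x$.

For a word $v$, let $W_v=A_vW$, and let $z_v\ne0$ be the projection of $A_vz$ on $W_v^\perp$. Call $\varphi\in\Phi_L\cap W_v^\perp$ \emph{doubtful} for $v$ if $|\varphi^\top z_v|\le\delta_L\|z_v\|$.

The doubtful vectors do not span $W_v^\perp$. Otherwise a basis chosen among them would form a matrix $Q$ with
\[
\sigma_L\|z_v\|\le\|Q^\top z_v\|\le\sqrt n\,\delta_L\|z_v\|,
\]
contrary to the choice of $\delta_L$. The subspace $W_v^+$ orthogonal to all doubtful vectors therefore has codimension at most $d-1$. It depends only on $W$, $z$ and $v$. Fix a $(W_v^+,L)$-cover, and number its members from $1$ to $N_{d-1}(L)$, with repetitions if needed.

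We define one expert for each representative $z$ and each list $(i_k)_{0\le k<\lceil T/L\rceil}$ of such numbers. Write a $W$-query with word of length less than $T$ as $(vv',c)$, where $|v|=kL$ and $|v'|<L$. The normalization $\varphi$ of $A_{v'}^\top c$ lies in $\Phi_L\cap W_v^\perp$.
\begin{itemize}
\item If $\varphi$ is not doubtful for $v$, the expert answers $\sgn(\varphi^\top z_v)$.
\item If $\varphi$ is doubtful for $v$, the expert gives the answer of member $i_k$ of the $(W_v^+,L)$-cover to the query $(v',c)$.
\end{itemize}
All other queries are answered arbitrarily.

Answers of the first kind are correct at $x$, because
\[
|\varphi^\top A_vx-\varphi^\top z_v|\le\dist\big(A_v(x-z),W_v\big)\le\delta_L\|z_v\|<|\varphi^\top z_v| .
\]
Now fix a word $w$ of length $T$, and let $v$ be its prefix of length $kL<T$. The queries $(v',c)$ of the second kind are $W_v^+$-queries. Apply the cover property to the state $A_vx$ and the next $L$ letters of $w$, padded if necessary. It gives a value of $i_k$ for which all answers of the second kind in this block are correct. Doing this for each $k$ gives an expert that is correct along $w$. Counting the experts gives (\ref{Eq:Recursion}).
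\end{proof}

\begin{lemma}
\label{Lem:Small}
Consider a plant (\ref{Eq:Plant}) whose family has a normal basis and whose sensor is semialgebraic. Then $\log N(T)=o(T)$.
\end{lemma}

\begin{proof}
For every fixed $L$, (\ref{Eq:Recursion}) gives
\[
\limsup_{T\to\infty}\frac{\log N_d(T)}{T}\le\frac{\log N_{d-1}(L)}{L}.
\]
Letting $L\to\infty$, we obtain $\log N_d(T)=o(T)$ by induction on $d$. For a conic sensor, let $F$ consist of its defining forms. Every query is a $\{0\}$-query, so $N(T)\le N_n(T)$.

Now let the sensor be defined by polynomials of degree at most $D$. Let $\nu(x)$ be the vector of all $\binom{n+D}{D}$ monomials of degree at most $D$, and define $M^{[D]}$ by $\nu(Mx)=M^{[D]}\nu(x)$. The map $M\mapsto M^{[D]}$ is polynomial, respects products and inverses, and takes diagonal matrices to diagonal matrices. Hence the family $(A_u^{[D]})$ has a normal basis. The sensor is a conic sensor of $\nu(x)$, and every cover of this lifted plant is a cover of the original one.
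\end{proof}

\section{An Obstruction to Approximation}
\label{Sec:Obstruction}

We now assume that $\E$ is infinite. We first show that the slow directions can encode an arbitrary sequence of future choices.

\begin{prop}
\label{Prop:Horseshoe}
If $\E$ is infinite, there are products $G_1,G_2$ given by words of the same length $\ell\ge1$, an integer $0<k<n$, and a continuous non-constant map $\omega\mapsto E(\omega)$ from $\{1,2\}^{\Zp}$ to the $k$-dimensional subspaces, such that
\begin{equation}
\label{Eq:Equivariant}
G_aE(a\omega)=E(\omega)\qquad\text{for } a=1,2 \text{ and all }\omega .
\end{equation}
\end{prop}

\begin{proof}
For some $0<k<n$ there are products $G_1,G_2,\dots$ with distinct $k$-dimensional slow subspaces $E_1,E_2,\dots$. Take $\beta_a,\xi_a$ as in (F1). Color each pair $a<b$ according to which of $\xi_a(\beta_b)$ and $\xi_b(\beta_a)$ vanish. By Ramsey's theorem, there is an infinite set of indices whose pairs all have one color.

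If either quantity vanished on this set, the matrices $(\xi_a(\beta_b))$ would be triangular, with unit diagonal and of arbitrary size. This is impossible, as their rank is at most $\binom nk$. After renumbering, we thus have $\xi_a(\beta_b)\ne0$ for all $a,b\in\{1,2\}$.

In the projective space of $\wedge^k\R^n$, choose small disjoint closed balls $O_1,O_2$ centered at $\R\beta_1,\R\beta_2$ and missing the kernels of $\xi_1$ and $\xi_2$. On these balls, the projective maps $\hat G_a^N$ converge with their derivatives to the constant map $\R\beta_a$. Replace $G_1,G_2$ by high powers whose words have equal length. Then $\hat G_a$ maps both balls into $O_a$, and at least halves distances within each ball.

For each $\omega$, the sets $\hat G_{\omega_0}\cdots\hat G_{\omega_{s-1}}O_{\omega_s}$ are nested, and their diameters tend to zero uniformly in $\omega$. The $s^{th}$ set contains the point representing the subspace $G_{\omega_0}^{-1}\cdots G_{\omega_{s-1}}^{-1}E_{\omega_s}$. These subspaces therefore converge uniformly to a subspace $E(\omega)$, which is continuous in $\omega$ and satisfies (\ref{Eq:Equivariant}). It is represented by a point of $O_{\omega_0}$, so it is not constant.
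\end{proof}

The subspaces $E(\omega)$ may intersect, and a state in $E(\omega)$ need not determine any symbol of $\omega$. It will be enough that it rules out one block of symbols.

\begin{lemma}
\label{Lem:Obstruction}
If $\E$ is infinite, then $\gamma^*>0$ for some half-space sensor.
\end{lemma}

\begin{proof}
Take $E(\omega)$ from Proposition \ref{Prop:Horseshoe} and let $W=\bigcap_\omega E(\omega)$. Then $\dim W<k$. By (\ref{Eq:Equivariant}), $G_aW\subseteq W$, so $G_aW=W$. Choose $\omega^1,\dots,\omega^r$ with $\bigcap_jE(\omega^j)=W$. Necessarily $r\ge2$. Prefixing the symbol $1$ to each $\omega^j$ replaces this intersection by $G_1^{-1}W=W$, so we may assume that they all begin with $1$.

Let $\mathbb S$ be the unit sphere of $W^\perp$. For $x\notin W$, let $\bar x\in\mathbb S$ be the normalized projection of $x$ on $W^\perp$. If $x\in E(\omega)$, then $\bar x\in E(\omega)$. Let $K_j(s)$ be the union of the sets $\mathbb S\cap E(\omega)$ over all $\omega$ that share their first $s$ symbols with $\omega^j$. By continuity, these sets are compact and decrease to $\mathbb S\cap E(\omega^j)$ as $s\to\infty$. We can therefore fix $s\ge1$ with $\bigcap_jK_j(s)=\emptyset$.

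By the Lebesgue number lemma, there is $\eta>0$ such that every subset of $\mathbb S$ of diameter at most $\eta$ misses some $K_j(s)$. Two distinct points $z,z'\in\mathbb S$ are strictly separated by the hyperplane normal to $z-z'$. By compactness, finitely many non-zero $c_1,\dots,c_q\in W^\perp$ strictly separate all pairs at distance at least $\eta$.

Consider the sensor $g=(g_{c_1},\dots,g_{c_q})$. It satisfies $g(x)=g(\bar x)$ for $x\notin W$. Each set $\mathbb S\cap g^{-1}(y)$ has diameter at most $\eta$, so we can choose $J(y)$ such that it misses $K_{J(y)}(s)$.

Given $\mathbf j\in\{1,\dots,r\}^{\Zp}$, let $\omega$ be the concatenation of the prefixes of length $s$ of $\omega^{j_0},\omega^{j_1},\dots$. Apply the words of $G_{\omega_0},G_{\omega_1},\dots$ in turn, starting from any $x(0)\in E(\omega)\setminus W$. Put $L=s\ell$ and $t_l=lL$. By (\ref{Eq:Equivariant}) and the invariance of $W$, we have $x(t_l)\notin W$ and $\bar x(t_l)\in K_{j_l}(s)$. Hence $j_l\ne J(y(t_l))$.

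The inputs before time $t_l$ depend only on $j_0,\dots,j_{l-1}$, and $u(t_l)$ is always the first letter of the word of $G_1$. Lemma \ref{Lem:Count} gives $\gamma^*>0$ for the sensor $g$.

Finally, observers for $g_{c_1},\dots,g_{c_q}$ run in parallel form an observer for $g$, whose gain is at most the sum of theirs. So $\gamma^*>0$ for at least one of these half-space sensors.
\end{proof}

\section{Characterization of the Approximable Families}
\label{Sec:Main}

\subsection{The Dichotomy}

\begin{thm}
\label{Thm:Main}
Consider a finite family $\A$ of invertible real $n\times n$ matrices and the plants (\ref{Eq:Plant}). The following are equivalent:
\begin{enumerate}[a)]
\item $\gamma_i\to0$ for every semialgebraic sensor.
\item $\gamma^*=0$ for every half-space sensor.
\item The set $\E$ of slow subspaces is finite.
\item $\A$ has a cascade form.
\item $\A$ has a normal basis.
\end{enumerate}
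When they hold, $|\E|\le2^n$, and the cascade form can be chosen with $|\Pi|\le(2^n)!$.
\end{thm}

\begin{proof}
Since $\gamma^*\le\gamma_i$, a) implies b). Lemma \ref{Lem:Obstruction} shows that b) implies c). Lemma \ref{Lem:Cascade} shows that c) implies d), and Lemma \ref{Lem:Normal} that d) implies e). Lemmas \ref{Lem:Small} and \ref{Lem:Window} show that e) implies a). The bounds follow from Lemmas \ref{Lem:Normal} and \ref{Lem:Cascade}.
\end{proof}

We call such families \emph{approximable}.

\begin{remark}
The eigenvalues of the products do not determine approximability. The family
\[
A_\pm=\begin{bmatrix}1/3&\pm1\\0&1\end{bmatrix}
\]
is in cascade form. Its transpose has the same eigenvalues for every word. However, $A_-^\top(A_+^\top)^k$ has a slow line of slope $-3/2+6/(3^{k+1}-1)$, so the transposed family is not approximable.
\end{remark}

\begin{thm}
\label{Thm:Decide}
The approximable families form a relatively closed semialgebraic subset of $\mathrm{GL}_n(\R)^m$. Approximability is decidable when the entries are real algebraic numbers. If $n\ge2$ and $m\ge2$, this subset has dimension less than $mn^2$, so its complement is open, dense and of full measure.
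\end{thm}

\begin{proof}
Given $n$ and $m$, there are finitely many choices of transitions with $|\Pi|\le(2^n)!$, of blocks, and of partial orders. For each choice, the existence of $B_p$ and $\lambda_a(p,u)$ as in Definition \ref{Def:Cascade} is a first order formula over the reals in the entries of $\A$. Tarski's quantifier elimination \cite{Tarski51} gives semialgebraicity and decidability.

A family that is not approximable has $2^n+1$ distinct slow subspaces coming from finitely many words. Each is separated from the rest of the spectrum by a gap in modulus, so it varies continuously under small perturbations of the modes. Nearby families thus have $|\E|>2^n$, and are not approximable.

For the dimension, let $A_1,A_2$ be two modes of an approximable family, and let $N=(2^n)!$. Then $A_1^N,A_2^N\in S_0$, in the notation of Section \ref{SSec:Existence}.

If $\Gamma$ acts reducibly, $A_1^N$ and $A_2^N$ do not generate the full matrix algebra. This is an algebraic condition on $(A_1,A_2)$. It is a proper one, since it fails when $A_1$ is diagonal with distinct positive entries and $A_2$ has all entries positive.

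If $\Gamma$ acts irreducibly, then $\E=\{0,\R^n\}$ and $S_0=S$. By Proposition \ref{Prop:Conformal}, $A_1$ and $A_2$ are conformal for a common inner product. Counting the inner product up to scale and the two conformal maps, such pairs form a set of dimension at most
\[
\Big(\frac{n(n+1)}2-1\Big)+2\Big(1+\frac{n(n-1)}2\Big)<2n^2 . \qedhere
\]
\end{proof}

The positive part of the dichotomy also covers affine modes.

\begin{cor}
Consider the plant $x(t+1)=A_{u(t)}x(t)+b_{u(t)}$ with invertible $A_u$ and a semialgebraic sensor $g$. Suppose that the matrices $\left[\begin{smallmatrix}A_u&b_u\\0&1\end{smallmatrix}\right]$ form an approximable family. Then $\gamma_i\to0$. If moreover $\Y=\U$, the piecewise affine map $x\mapsto A_{g(x)}x+b_{g(x)}$ has $e^{o(T)}$ itineraries of length $T$.
\end{cor}

\begin{proof}
A cover of the linear plant in $\R^{n+1}$ is a cover of the affine plant, whose states are the vectors $(x,1)$. Apply Lemmas \ref{Lem:Small} and \ref{Lem:Window}. Under the feedback $u(t)=y(t)$, each member of a $T$-cover reproduces at most one itinerary of length $T$.
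\end{proof}

The hypothesis holds when each $A_u$ is an orthogonal matrix times a number in $(0,1]$, since the augmented matrices are then in cascade form. The subexponential growth of itineraries, known for such maps on polytopes \cite{Buzzi01,KR06}, thus extends to semialgebraic pieces.

\subsection{Prescribed Sensors}

In Theorem \ref{Thm:Main}, the sensor that resists approximation depends on the family. For sufficiently oscillatory families, any half-space sensor will do. Call $w$ a \emph{rotation word} if $A_w$ is a positive multiple of a matrix in $\mathrm{SO}(n)$.

\begin{thm}
\label{Thm:Every}
Consider a family of invertible modes, with $n\ge2$, whose rotation words give a dense subset of $\mathrm{SO}(n)$. If every mode is a multiple of an orthogonal matrix, the family is approximable. Otherwise $\gamma^*>0$ for every half-space sensor.
\end{thm}

\begin{proof}
In the first case there is a cascade form with one block. In the second, let $A$ be a mode whose largest and smallest singular values have ratio greater than some $\lambda>1$. Products act on the unit sphere by $x\mapsto Mx/\|Mx\|$. They map arcs to arcs, where an arc is a closed segment of a great circle of length less than $\pi$. The \emph{position} of an arc is its midpoint together with its tangent line there.

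The group $\mathrm{SO}(n)$ acts transitively on the compact space of positions. Hence, given a non-empty open set of positions, finitely many rotation words suffice to bring any position into it.

At a right singular vector of $A$ for the smallest singular value, the derivative in the direction of one for the largest has norm greater than $\lambda$. So there are $\alpha\in(0,1)$ and a non-empty open set of positions at which $A$ stretches every arc of length at most $\alpha$ by a factor of at least $\lambda$. Alternating rotation words with $A$, we can map any arc of length $\alpha/3$ onto an arc of length at least $\alpha$ by a word of bounded length.

Fix $c\ne0$. Call an arc of length $\alpha$ \emph{split} if its two closed outer thirds lie strictly on opposite sides of $c^\perp$. This is a non-empty open condition on its position.

Start at $t_0=0$ with a split arc. Given the split arc at time $t_k$ and a symbol $j_k\in\{-1,1\}$, keep the outer third on which $g_c=j_k$. Apply a fixed non-empty rotation word, stretch the result, keep a subarc of length $\alpha$, and rotate it until it is split. This defines the inputs up to a time $t_{k+1}$, with $t_{k+1}-t_k$ bounded.

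For each $\mathbf j$, the initial states kept form nested non-empty compact sets. A state in their intersection has $y(t_k)=j_k$ for all $k$. Lemma \ref{Lem:Count} applies with $J(y)=-y$.
\end{proof}

For $n=2$, the density hypothesis holds, in suitable coordinates, as soon as one mode has an eigenvalue whose argument is an irrational multiple of $\pi$. Theorem \ref{Thm:Every} thus settles the question for every half-space sensor on such a second order plant.

\section{Rate of Convergence}
\label{Sec:Rates}

\subsection{An Upper Bound for Algebraic Data}

\begin{thm}
\label{Thm:Upper}
Consider a plant (\ref{Eq:Plant}) with an approximable family and a conic sensor. Assume that the modes and the forms defining the sensor have algebraic coefficients. Then
\[
\gamma_i\le C\,i^{-1/n}\qquad\text{for all } i\ge1 .
\]
For a sensor defined by polynomials of degree at most $D$ with algebraic coefficients, the same holds with $\binom{n+D}{D}$ in place of $n$.
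\end{thm}

\begin{proof}
We first show that $\delta_L\ge e^{-CL}$. A fixed change of basis alters $\sigma_L$ by a bounded factor, so we may work in the original coordinates. All coefficients lie in one number field, and they become algebraic integers when multiplied by some positive integer $q$.

Let $\Delta\ne0$ be the Gram determinant of linearly independent vectors $A_w^\top c$ with $|w|<L$. Then $q^{2nL}\Delta$ is a non-zero algebraic integer in that field, and all its conjugates have modulus at most $e^{CL}$. Its norm has modulus at least one, so $|\Delta|\ge e^{-CL}$. Normalizing the vectors divides $\Delta$ by at most $e^{CL}$. The singular values of the normalized matrix are at most $\sqrt n$, so the least is at least $e^{-CL}$.

We next show by induction that $\log N_d(T)\le CT^{1-1/d}$. For $d=1$ this follows from $N_1\le3$. For $d\ge2$, (\ref{Eq:Recursion}) gives
\[
\log N_d(T)\le C(L+\log T)+C\lceil T/L\rceil L^{1-1/(d-1)},
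\]
and we take $L=\lceil T^{1-1/d}\rceil$. Lemma \ref{Lem:Window} and $N(i)\le N_n(i)$ give the first statement. The second follows from the lift in the proof of Lemma \ref{Lem:Small}.
\end{proof}

\subsection{A Nearly Matching Example}

Fix $n\ge3$. Let $P_n$ be the plant whose modes are the identity and the rotations through $\pm\arccos(-3/5)$ in each coordinate plane, with sensor $g_{e_1}$. Its modes are rational and orthogonal, so Theorem \ref{Thm:Upper} applies. A \emph{$d$-word} is a word whose modes act only on the first $d$ coordinates.

We use a theorem of Lubotzky, Phillips and Sarnak \cite{LPS86}. It states that averaging over the six rotations of $\R^3$ through $\pm\arccos(-3/5)$ about the coordinate axes is an operator of norm at most $\sqrt5/3$ on the functions of mean zero in $L^2$ of the unit sphere.

\begin{prop}
\label{Prop:Steer}
Let $3\le d\le n$ and $0<\epsilon\le1/2$, and let $a,b\in\R^d$ have the same norm, at most one. Some $d$-word of length at most $C\log(1/\epsilon)$ maps $a$ to within $\epsilon$ of $b$.
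\end{prop}

\begin{proof}
We may assume that $a,b$ are unit vectors. For $d=3$, the caps of radius $\epsilon/2$ about them have normalized area $s\ge\epsilon^2/C$. After $k$ averagings, the inner product of one indicator with the other is at least $s^2-(\sqrt5/3)^ks$. This is positive for some $k\le C\log(1/\epsilon)$. A word of length $k$ then maps a point of the first cap into the second, and so maps $a$ to within $\epsilon$ of $b$.

For larger $d$, apply this to the coordinate triples $(1,2,3),\dots,(d-2,d-1,d)$ in turn, with accuracy $\epsilon/C$. Each time, move the component in the triple toward its last positive axis. This brings $a$ within $\epsilon/2$ of $e_d$. Do the same for $b$, and use the fact that the inverse of each mode is a mode.
\end{proof}

A \emph{$d$-tree} of depth $k$, duration $T$ and radius $\delta$ assigns three objects to each $j\in\{-1,1\}^k$: a $d$-word of length at most $T$, times $t_0<\dots<t_{k-1}$ less than its length, and a closed ball $O_j$ of radius $\delta$ inside the unit ball of $\R^d$. We require that:
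\begin{itemize}
\item $t_l$ and the letters before time $t_l$ depend only on $j_0,\dots,j_{l-1}$;
\item under this word, $y(t_l)=j_l$ for all $l$ whenever the first $d$ coordinates of $x(0)$ form a positive multiple of a point of $O_j$.
\end{itemize}

\begin{prop}
\label{Prop:Tree}
For $2\le d\le n$ and every integer $h\ge1$, there is a $d$-tree of depth $h^{d-2}$, duration at most $Ch^{d-1}$, and radius at least $\exp(-Ch^{d-2})$.
\end{prop}

\begin{proof}
For $d=2$, take one identity letter, $t_0=0$, and the balls of radius $1/4$ about $\pm e_1/2$.

For $d\ge3$, let $\delta$ be the radius of the $(d-1)$-tree for the same $h$. We proceed in $h$ rounds, keeping a ball of current states in $\R^d$. Initially it is the unit ball.

Suppose that the current ball has radius $r$. By Proposition \ref{Prop:Steer}, a word of length at most $C\log(2/r)$ brings its center within $r/2$ of a point $a$ on the $d^{th}$ axis. The image then contains the ball of radius $r/2$ about $a$. Now follow the $(d-1)$-tree for the next $h^{d-3}$ symbols. If the corresponding ball of that tree has center $z\in\R^{d-1}$, keep the ball in $\R^d$ of radius $r\delta/2$ about $a+(r/2)(z,0)$. It lies in the ball of radius $r/2$ about $a$. Its projection on the first $d-1$ coordinates is $r/2$ times the ball of the $(d-1)$-tree, so it produces the required outputs. Its image under the word of that tree is the next current ball.

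All radii are at least $(\delta/2)^h\ge\exp(-Ch^{d-2})$. Each round therefore takes at most $Ch^{d-2}$ steps. Since the modes are orthogonal, the final ball pulls back to a ball $O_j$ of the same radius.
\end{proof}

\begin{thm}
\label{Thm:Lower}
For each $n\ge3$, the plant $P_n$ satisfies
\[
\gamma_i\ge\frac{i^{-1/(n-1)}}{C\log i}\qquad\text{for all sufficiently large } i .
\]
\end{thm}

\begin{proof}
Fix an output map for $M_i$. For large $i$, Proposition \ref{Prop:Tree} gives an $n$-tree of duration at most $i$, depth $k\ge i^{(n-2)/(n-1)}/C$ and radius $\delta\ge e^{-Ci}$.

Along the word of $j$, the conditions $x_1(t)=0$ define at most $i$ hyperplanes of initial states. By a volume count, $O_j$ contains a closed ball $O_j'$ of radius $\delta/(Ci)$ that misses them all. All states in $O_j'$ give the same outputs along the word.

Consider an \emph{episode} in which the state starts in $O_j'$, the identity is applied $i$ times, and the word of $j$ follows. When the word begins, $M_i$ is in one of two states, determined by the current output and independent of the earlier history. This state and the set of times at which $M_i$ errs during the word determine $j$. Indeed, from $j_0,\dots,j_{l-1}$ we know the inputs before $t_l$, so we can simulate $M_i$ and recover the binary outputs up to $y(t_l)=j_l$.

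Let $s$ be the largest number of errors during the word, over all $j$. There are at most $(i+1)^s$ sets of at most $s$ times. Hence $2^k\le2(i+1)^s$, that is, $s\ge(k-1)/\log_2(i+1)$.

Choose $j$ attaining $s$, and start at the center of $O_j'$. Run the episode, steer the state back into $O_j'$, and repeat forever. The norm of the state is preserved, so Proposition \ref{Prop:Steer} bounds each return by $Ci$ steps. Each repetition thus lasts at most $Ci$ steps and contains at least $s$ errors. The gain is at least $s/(Ci)$, as claimed.
\end{proof}

\section{Conclusions and Future Work}
\label{Sec:Conclusions}

For switched linear plants with invertible modes, the error gain can be made arbitrarily small for all semialgebraic sensors exactly when the products have finitely many slow subspaces. In that case finite input-output windows suffice. In the other case, which is generic for at least two modes in dimension at least two, some half-space sensor leaves an error that no amount of memory removes. This does not rule out certified synthesis, but the design must then tolerate a positive gain.

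Three questions remain open here:
\begin{enumerate}
\item The proofs use invertibility throughout. We have no criterion for singular modes, and only a sufficient condition for affine modes.
\item When $\E$ is infinite, particular sensors may still have $\gamma^*=0$. We have excluded this for half-space sensors only under the hypothesis of Theorem \ref{Thm:Every}.
\item For approximable families with algebraic data and conic sensors in dimension $n\ge3$, the worst-case exponent lies between $1/n$ and $1/(n-1)$. We have not determined its exact value.
\end{enumerate}

\end{document}
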